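# THE PRICE OF NOISY CORRELATIONS IN PAC ITEM SELECTION FROM RELATIVE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $(\epsilon,\delta)$-PAC selection of the best of $n$ items from Plackett-Luce winners of size-$k$ subsets. Log-scores are inner products of unit vectors in $\mathbb R^d$, and the learner sees the item correlation matrix only through independent Gaussian noise of known standard deviation $\sigma$ off the diagonal. For $d\ge4$ and $\epsilon,\delta\le1/100$, we show that the minimax sample complexity is, up to logarithmic factors,

$$\frac1{\epsilon^2}\min\Big\{n,\;k+d+\frac{d^2\sigma^2}{\epsilon^4}\Big\}.$$

Between the exact-correlation rate and the unstructured rate there is therefore a regime that costs $d^2\sigma^2/\epsilon^6$ plays. The lower bounds hold for all adaptive algorithms, and a spectral algorithm gives the upper bound. When $\sigma\ge\epsilon^2$, $k\le1/\delta$, and both $n$ and the noise term exceed $k+d$ by a polylogarithmic factor, we determine the complexity up to absolute constants.

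## 1 INTRODUCTION

Retrieval and recommendation systems often have to find a user's favourite item by showing a few items at a time and recording the choice. Without side information this takes order $n/\epsilon^2$ plays (Saha & Gopalan, 2019). Item similarities can lower the cost, because feedback on one item carries over to related ones.

Anonymous (n.d.) models this with unit item vectors and an unknown query vector. That work proposes *Dynamic Elimination* (*DE*), which ignores the vectors, and *Dynamic Elimination by Correlation* (*DEBC*), which uses their correlation matrix to make inferred updates to unplayed items. The guarantee for *DEBC* assumes an exact matrix with block structure. An experiment on clustered data suggests that *DEBC* tolerates perturbations of the matrix, but no bound accompanies it. Since similarities are usually estimated, we ask: *how much of the benefit of item correlations can any algorithm keep when the correlations are noisy?*

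We model the perturbation as Gaussian noise of standard deviation $\sigma$. Let $\beta$ be the sharpness that multiplies the log-scores, let $k$ be the subset size, and put

$$\nu=\sigma^2\beta^4/\epsilon^4,\qquad L=\ln(1/\delta).$$

For $d\ge4$, $\beta\ge1$ and $\epsilon,\delta\le1/100$, we make three contributions.

1. When $\nu L\ge1$, we prove that every algorithm needs $\Omega\big(\epsilon^{-2}L\min\{n,k+d+\nu d(d+L)\}\big)$ plays (Theorem 1).
2. When $\nu\le1$, a second construction gives $\Omega\big(\epsilon^{-2}\min\{n,\nu d^2/\ln d\}\big)$ (Theorem 2). Together the two bounds cover every noise level.
3. We give an algorithm, *Certify and Peel* (*CP*), that knows $d,\beta,\sigma$ and matches these bounds up to logarithmic factors for fixed $\beta$ (Theorem 3). Corollary 1 gives a range in which the match is up to absolute constants.

For $k\le d\le n$ and fixed $\beta$, the resulting rates are as follows, up to logarithms.

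| Noise level | Minimax number of plays |
|---|---|
| $\sigma\le(\epsilon/\beta)^2/\sqrt d$ | $d/\epsilon^2$, as with exact correlations |
| in between | $d^2\sigma^2\beta^4/\epsilon^6$ |
| $\sigma\ge(\epsilon/\beta)^2\sqrt n/d$ | $n/\epsilon^2$, as with no correlations |

In the last row, no form of inferred update improves on the worst-case rate stated for *DE* by more than logarithmic factors.

## 2 RELATED WORK

Saha & Gopalan (2019) prove an $\Omega(n\epsilon^{-2}L)$ lower bound and an $O(n\epsilon^{-2}\ln(k/\delta))$ upper bound for unstructured Plackett-Luce (PL) winner feedback. Gupta et al. (2021) study this feedback with known features. For linear bandits with known features, Maiti et al. (2026) give an $\Omega(d\epsilon^{-2}L)$ lower bound and, for finite arm sets, an upper bound within a logarithmic factor. These are the two extreme rates in our table. The noisy block-rank model of Ghoshal & Saha (2022) concerns dependence between random utilities, and its learner is given no matrix.

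The closest results on imperfect side information concern misspecified linear models. Du et al. (2020) hide a good arm among nearly orthogonal vectors, an idea we reuse in Theorem 2. Lattimore et al. (2020) show that a uniform reward error is amplified by about $\sqrt d$. Camilleri et al. (2021) and Zhu et al. (2021) treat pure exploration under misspecification. In these works the error is arbitrary and sets an accuracy floor for efficient learning. Our error is random and sits in the Gram matrix, so it can be averaged over items, and the floor is replaced by a polynomial cost. We know of no earlier minimax bound for this model.

Our lower bounds use the conditional second moment method for spiked matrices (Banks et al., 2018; Perry et al., 2018) and bandit change of measure (Kaufmann et al., 2016). The former usually shows that a whole matrix resembles pure noise. In our instances the whole matrix can be easy to tell from noise, and what must stay hidden is the identity of one row. Our algorithm builds on the Nyström approximation (Williams & Seeger, 2001) and on Gaussian cloning (Brennan et al., 2018).

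## 3 PRELIMINARIES AND PROBLEM SETUP

**Notation** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for standard basis vectors.

**Feedback Model** An instance consists of unknown unit vectors $v_1,\dots,v_n,q\in\mathbb R^d$. Item $i$ has log-score $u_i=\beta\,q\cdot v_i$. In each play the learner chooses a set $S$ of exactly $k$ items, where $2\le k\le n$. It observes winner $i\in S$ with probability $e^{u_i}/\sum_{j\in S}e^{u_j}$. The theory in Anonymous (n.d.) takes $\beta=1$, and the experiments there vary $\beta$.

**Correlation Model** Let $\mathbf C_{ij}=v_i\cdot v_j$. The learner knows $d,\beta,\sigma$ and receives

$$\hat{\mathbf C}=\mathbf C+\sigma Z,$$

where $Z$ is symmetric, has zero diagonal, and has independent $N(0,1)$ entries above the diagonal.

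**Performance Objective** An item is $\epsilon$-optimal if it beats the best item in a duel with probability above $1/2-\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it stops almost surely and returns such an item with probability at least $1-\delta$. Probabilities include the draw of $Z$. We write $T^*$ for the infimum, over PAC algorithms, of the worst-case expected number of plays.

Throughout, $d\ge4$, $\beta\ge1$ and $\epsilon,\delta\in(0,1/100]$. An item is $\epsilon$-optimal exactly when its log-score gap is below $\ln\frac{1+2\epsilon}{1-2\epsilon}$, a number in $[4\epsilon,5\epsilon]$.

## 4 LOWER BOUNDS WITH NOISY ITEM CORRELATIONS

### 4.1 Sample complexity under strong noise

Let $M_*=\min\{n,\;k+d+\nu d(d+L)\}$.

**Theorem 1 (Lower bound under strong noise)** *For every $\sigma\ge0$, $T^*\ge c\,\epsilon^{-2}L\min\{n,k+d\}$. If $\nu L\ge1$, then $T^*\ge c\,\epsilon^{-2}LM_*$.*

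**Proof (sketch)** Place $m$ items in a cluster of radius about $\epsilon/\beta$, with random offsets orthogonal to the query. Then turn one offset towards the query. The divergence this causes in $\hat{\mathbf C}$ is the last increment of the divergence between the cluster's matrix and pure noise. The increments increase with $m$, so a second moment bound for the whole matrix controls a single row. Up to $m\approx\nu d(d+L)$, the matrix gives too little evidence and the items must be tested individually. Appendix A.2 has the full proof.

**Remarks** Against non-random errors the same instances are harder. An adversary allowed an entrywise error of $25(\epsilon/\beta)^2$ can take $m=n$ and report the same matrix for all of them. This forces $\Omega(n\epsilon^{-2}L)$ plays already at $d=4$.

### 4.2 Sample complexity under weak noise

**Theorem 2 (Lower bound under weak noise)** *If $\nu\le1$, then $T^*\ge c\,\epsilon^{-2}\min\{n,\;\nu d^2/\ln d\}$.*

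**Proof (sketch)** Weak noise may expose an offset that is orthogonal to all the others. We therefore draw all offsets alike and point the query along one of them. The matrix is then independent of which item is best, but the other items' scores are correlated with the best item's row. We show that, given the matrix, these scores can be coupled coordinate by coordinate with those of an unrelated query. The coupling is close enough that no adaptive choice of subsets detects the difference. Appendix A.3 has the full proof.

## 5 ALGORITHM: CERTIFY AND PEEL

### 5.1 Algorithm overview

*CP* writes each remaining item as an approximate linear combination of all remaining items. It checks each approximation on an independent copy of the matrix. Items that pass can have their scores inferred cheaply. A few of the best are kept as finalists, the rest are discarded, and the process repeats until $O(M_*)$ items remain.

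The independent copies come from Gaussian cloning. Suppose $y\sim N(\mu,\sigma^2)$ and $p_a>0$ sum to one. Draw independent $\xi_a\sim N(0,\sigma^2/p_a)$. A covariance calculation shows that the variables $y+\xi_a-\sum_bp_b\xi_b$ are independent $N(\mu,\sigma^2/p_a)$. We apply this to each off-diagonal entry. The copies below are available because $\frac38\sum_{\ell\ge1}2^{-\ell/2}<1$.

**Algorithm 1: Certify and Peel (*CP*)**

**Initialize:** Set $r=d+1$, $\gamma=(\epsilon/(40\beta))^2$ and $M=k+r+\lceil C_0\sigma^2r(r+L)/\gamma^2\rceil$, where $C_0$ is a large absolute constant. Set $J=\max\{0,\lceil\log_2(n/M)\rceil\}$, $U=[n]$ and $F=\emptyset$. For each $\ell\in[J]$, clone three independent noisy copies of $K=\mathbf C+\mathbf 1\mathbf 1^\top$ with noise variance $s_\ell^2=8\cdot2^{\ell/2}\sigma^2$.

**For** $\ell=J,\dots,1$:

1. Set $N=|U|$ and $\tau=\gamma N/r$. Let $K_1,K_2,K_3$ be the level-$\ell$ copies restricted to $U\times U$.
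2. Let $A=\sum\mu^{-1}\psi\psi^\top$, summed over orthonormal eigenpairs $(\mu,\psi)$ of $K_1$ with $\mu>2\tau$. Set $w_i=AK_2e_i$.
3. *Certify* $i$ if $\|w_i\|^2\le25r/N$ and $(e_i-w_i)^\top K_3(e_i-w_i)\le150\gamma$.
4. Let $P$ be the first $N-2^{\ell-1}M$ certified items. If there are too few, stop and return any item.
5. For all $i\in P$, estimate $f_i=\sum_{j\in U}w_{ij}(u_j-\bar u)$, where $\bar u$ is the mean of $u$ on $U$. Use accuracy $\epsilon/2$ and total failure probability $\delta/(3J)$ (Lemma 5).
6. Add to $F$ the $\lceil2^{-\ell}M\rceil$ items of $P$ with the largest estimates, or all of $P$ if it is smaller. Remove $P$ from $U$.

**Output:** the result of *Divide-and-Battle* (Saha & Gopalan, 2019) on $U\cup F$ with parameters $(\epsilon/4,\delta/3)$.

### 5.2 Sample complexity and correctness of *CP*

**Theorem 3 (Sample complexity and correctness of *CP*)** *For every $\sigma\ge0$, CP is $(\epsilon,\delta)$-PAC. Its expected number of plays is at most*

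$$\frac C{\epsilon^2}\Big(M_*\ln\frac k\delta+e^{3\beta}\min\{n,k+d\}\ln^3\frac n\delta\Big).$$

**Proof (sketch)** Noise on $N$ items has norm about $\sigma\sqrt N$. The at most $d+1$ directions it masks thus carry squared length about $d\sigma/\sqrt N$ per item. This is below $(\epsilon/\beta)^2$ when $N\gtrsim\nu d^2$, so most items are certified. The check in step 3 is accurate because the diagonal is known exactly. Appendix A.4 has the full proof.

**Corollary 1 (Minimax sample complexity)** *Let $N_*=\min\{n,k+d+\nu d^2\}$. For every $\sigma\ge0$,*

$$\frac c{\ln d}\cdot\frac{N_*}{\epsilon^2}\le T^*\le Ce^{3\beta}\ln^3\Big(\frac n\delta\Big)\frac{N_*}{\epsilon^2}.$$

*If $\nu L\ge1$, $k\le1/\delta$ and $M_*\ge e^{3\beta}(k+d)\ln^3(n/\delta)$, then $T^*=\Theta(M_*L/\epsilon^2)$ with absolute constants.*

**Proof** For the lower bound, use Theorem 1 if $\nu\ge1$. Otherwise combine its first part with Theorem 2. The upper bound follows from Theorem 3 and $M_*\le2LN_*$. Under the extra conditions, both terms of Theorem 3 are $O(M_*L/\epsilon^2)$, which Theorem 1 matches. ∎

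**Remarks** Fix $d,\beta,\delta$, $k\le1/\delta$ and $\sigma>0$, and let $\epsilon\to0$ with, say, $n=\lceil\epsilon^{-5}\rceil$. Then

$$T^*=\Theta\big(\sigma^2\beta^4\,d(d+L)L/\epsilon^6\big).$$

In this regime sharper preferences make the worst case harder, and the cost of confidence is quadratic in $L$ once $L>d$.

## 6 CONCLUSION

We determined, up to logarithmic factors at fixed sharpness, how much Gaussian correlation noise costs in best-item selection. The result limits the worst-case robustness of *DEBC* and of any successor. It does not conflict with good performance on particular datasets, since our hard instances consist of a tight cluster whose internal geometry decides the winner. Open directions include removing the remaining logarithms, improving the dependence on $\beta$ in the second term of Theorem 3, and handling unknown or non-Gaussian noise.

## REFERENCES

Anonymous. Dynamic elimination for PAC optimal item selection from relative feedback. Manuscript under double-blind review, n.d.

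J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

S. Ghoshal and A. Saha. Exploiting correlation to achieve faster learning rates in low-rank preference bandits. arXiv:2202.11795, 2022.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

S. Gupta, A. Saha, and S. Katariya. Pure exploration with structured preference feedback. arXiv:2104.05294, 2021.

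E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

A. Perry, A. Wein, A. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.

A. Saha and A. Gopalan. PAC battling bandits in the Plackett-Luce model. *ALT*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS 13*, 2001.

J. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. Deisenroth. Pathwise conditioning of Gaussian processes. *JMLR*, 2021.

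Y. Zhu, D. Zhou, R. Jiang, Q. Gu, R. Willett, and R. Nowak. Pure exploration in kernel and neural bandits. *NeurIPS*, 2021.

## A PROOFS

### A.1 Standard tools

Besides textbook concentration and information inequalities, we use three published results.

**(F1)** Consider a matrix with at most $m$ rows and at most $m$ columns. Suppose its entries are uniform signs or centred Gaussians of variance at most 2, and are independent (up to symmetry, if the matrix is symmetric). For $t\ge1$, its norm is at most $C(\sqrt m+\sqrt t)$ with probability at least $1-e^{-t}$ (Vershynin, 2018, Section 4.4).

**(F2)** If $G$ is a Gaussian law with covariance at most $2I$ and $d\mu/dG\propto e^{-h}$ with $h$ smooth, then $\mathrm{KL}(\mu\|G)\le\mathbb E_\mu\|\nabla h\|^2$ (Gross, 1975).

**(F3)** On $N\ge k$ items, *Divide-and-Battle* is $(\epsilon,\delta)$-PAC and uses $O(N\epsilon^{-2}\ln(k/\delta))$ plays (Saha & Gopalan, 2019).

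**Lemma 1 (Information in the plays)** *Run an algorithm on a fixed input matrix, under log-scores $u$ and under $u+h$. The KL divergence of the first run from the second is at most:*

*(a) $T\|h\|_\infty^2/2$, if the algorithm makes at most $T$ plays;*

*(b) $h_i^2\,\mathbb E_uN_i$, if $h$ is supported on item $i$ and $|h_i|\le1$. Here $N_i$ counts the wins of $i$.*

**Proof** A play with winner distribution $p$ under $u$ contributes $\ln\mathbb E_pe^h-\mathbb E_ph$. Hoeffding's lemma bounds this by $\|h\|_\infty^2/2$. In case (b) it is at most $p_i(e^{h_i}-1-h_i)\le p_ih_i^2$. Sum over plays by the chain rule. ∎

### A.2 Proof of Theorem 1

**Lemma 2 (A random Gram matrix in noise)** *Let $m\ge D\ge1$ and $t\in[0,1]^m$. Let $s_1,\dots,s_m$ be independent and uniform on $\{\pm D^{-1/2}\}^D$, and put*

$$Y_{jl}=\kappa\,t_jt_l\,s_j\cdot s_l+Z_{jl}\qquad(j<l).$$

*If $\lambda=\kappa^2m/D^2$ is below a small absolute constant, then $\mathrm{KL}(Y\|Z)\le2e^{-m}+C\lambda+C\lambda^2D^2$.*

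**Proof** Let $W$ have rows $t_js_j$. By (F1), the event $\mathcal E=\{\|W\|^2\le Cm/D\}$ has probability at least $1-e^{-m}$. Given any $W$, the divergence is at most $\kappa^2m^2/4\le\lambda m^3/4$. By convexity, the complement of $\mathcal E$ contributes at most $\lambda m^3e^{-m}/4\le\lambda$.

Given $\mathcal E$, the divergence is at most the logarithm of the second moment of the likelihood ratio. That moment equals

$$\mathbb E\exp\Big(\kappa^2\sum_{j<l}(WW^\top)_{jl}(W'W'^\top)_{jl}\Big),$$

where $W,W'$ are independent and both conditioned on $\mathcal E$. Dropping the conditioning on $W$ adds at most $-\ln(1-e^{-m})\le2e^{-m}$ to the logarithm.

Fix $W'$ and put $B=(\kappa^2/D)\,\mathrm{diag}(t)W'W'^\top\mathrm{diag}(t)$. Then $B\succeq0$, $\operatorname{rank}B\le D$ and $\|B\|\le C\lambda\le1/2$. The exponent is a sum of $D$ independent copies of $(\xi^\top B\xi-\operatorname{tr}B)/2$, where $\xi$ is a uniform sign vector. For a standard Gaussian vector $g$, the inequality $\cosh x\le e^{x^2/2}$ gives

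$$\mathbb Ee^{\xi^\top B\xi/2}=\mathbb Ee^{g^\top B^{1/2}\xi}\le\mathbb Ee^{g^\top Bg/2}=\det(I-B)^{-1/2}\le e^{(\operatorname{tr}B+\operatorname{tr}B^2)/2}.$$

The expectation over $W$ is therefore at most $\exp(D\operatorname{tr}B^2/2)\le\exp(C\lambda^2D^2)$. ∎

**A testing bound** Let $2\le m\le n$. Suppose $P_0,\dots,P_m$ are distributions over instances with the following properties:

- Under $P_0$ all log-scores are zero.
- Under $P_i$ item $i$ has log-score $5\epsilon$ and all others have zero.
- The divergence of $\hat{\mathbf C}$ under $P_0$ from $\hat{\mathbf C}$ under $P_i$ is at most $L/6$.

Under $P_i$ only item $i$ is $\epsilon$-optimal. For all but at most one $i\in[m]$, the event that a PAC algorithm does not return $i$ has probability at least $1/2$ under $P_0$ and at most $\delta$ under $P_i$. Data processing and Lemma 1(b) give

$$L/6+25\epsilon^2\,\mathbb E_0N_i\ge L/2-\ln2\ge L/3.$$

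Let $T$ be the number of plays. Then $T\ge\sum_iN_i$. Also $\mathbb E_0N_i\le\mathbb E_0T/k$, because winners are uniform under $P_0$. Hence

$$T^*\ge\frac{\max\{m-1,k\}\,L}{150\epsilon^2}.\tag{1}$$

**The bound for every $\sigma$** Let $a=5\epsilon/\beta$ and $m=\min\{n,d-2\}$. Take $v_j=e_j$ for $j\le m$ and $v_j=e_{d-1}$ otherwise. Use $q=e_d$ under $P_0$ and $q=ae_i+\sqrt{1-a^2}\,e_d$ under $P_i$. The matrix does not change, so (1) proves the first claim.

**The bound under strong noise** Let $D=d-3$, and take $s_j$ as in Lemma 2 in the first $D$ coordinates. Set $q=e_d$. Under $P_0$, let

$$v_j=\sqrt{1-a^2}\,e_{d-2}+as_j\quad(j\le m),\qquad v_j=e_{d-1}\quad(j>m).$$

Under $P_i$, replace $s_i$ by $q$. The log-scores are as required.

Only the entries $Y_{jl}=(\hat{\mathbf C}_{jl}-1+a^2)/\sigma$ with $j<l\le m$ depend on the instance. Under $P_0$ they follow Lemma 2 with $t=\mathbf 1$ and $\kappa=a^2/\sigma$, so $\kappa^2=625/\nu$. Under $P_i$, row $i$ is replaced by independent pure noise. Let $\Delta_m$ be the divergence of the first law from the second. By symmetry it does not depend on $i$.

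Revealing the vectors $s_j$ can only increase the divergence, and $\mathbb E(s_i\cdot s_j)^2=1/D$. Therefore

$$\Delta_m\le\kappa^2m/(2D).\tag{2}$$

Deleting an item other than $i$ turns the pair of laws for $m+1$ items into the pair for $m$ items. Thus $\Delta_m\le\Delta_{m+1}$. By the chain rule over rows, $\Delta_2+\dots+\Delta_{2m}$ is the divergence in Lemma 2 for $2m$ items, and this sum is at least $m\Delta_m$. So if $m\ge\max\{D,2\}$ and $\lambda=2\kappa^2m/D^2$ is small,

$$\Delta_m\le\frac{2e^{-2m}+C\lambda+C\lambda^2D^2}m\le0.02+C\lambda(1+\kappa^2).\tag{3}$$

Let $c_1$ be a small constant. For $m=\min\{n,\lfloor c_1\nu DL\rfloor\}$, (2) gives $\Delta_m\le L/6$. For $m=\min\{n,\lfloor c_1\nu D^2\rfloor\}$, (3) gives the same, because $\lambda\le1250c_1$ and $\kappa^2\le625L$. If either choice has $m<\max\{D,2\}$, the bound sought from it already follows from the first claim. Otherwise (1) applies. The largest of the three lower bounds is at least $c\,\epsilon^{-2}LM_*$. ∎

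### A.3 Proof of Theorem 2

In this section $o(1)$ denotes a quantity that tends to zero as $D\to\infty$, uniformly in the other parameters. Let $g_0,\dots,g_m$ be independent $N(0,I_D/D)$ vectors, let $\hat g_j=g_j/\|g_j\|$, and put

$$Y_{jl}=\kappa\,g_j\cdot g_l+Z_{jl}\qquad(1\le j<l\le m).\tag{4}$$

**Lemma 3 (Exchanging the query)** *Suppose that $D$ is large, $D\le m\le D^2$, $\kappa\ge1$ and $\lambda=\kappa^2m/D^2\le1/\ln D$. Fix $i\in[m]$, and let $j$ range over $[m]\setminus\{i\}$. The laws of*

$$\big(Y,\;g_i,\;(g_j\cdot\hat g_i)_j\big)\quad\text{and}\quad\big(Y,\;g_i,\;(g_j\cdot\hat g_0)_j\big)$$

*have a coupling under which, with probability at least $0.98$, the first two components agree and the third components differ by at most $C\kappa\sqrt{\ln D}/D$ in every coordinate.*

**Proof** *Reduction to two directions.* Condition on $g_0$ and $g_i$. Choose an orthonormal basis with first vector $f_1=\hat g_i$ and with $\hat g_0=\omega f_1+\sqrt{1-\omega^2}f_2$. Put $x_j=\sqrt D\,g_j\cdot f_1$ and $y_j=\sqrt D\,g_j\cdot f_2$. With $p=m-1$, the matrix $X=[x\;y]\in\mathbb R^{p\times2}$ is standard Gaussian.

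Row $i$ of $Y$ is $R=\rho x+z$, where $\rho=\kappa\|g_i\|/\sqrt D$ and $z$ is standard Gaussian. Put $b=\kappa/D$ and $H=bXX^\top+Z'$. Here $Z'$ is $Z$ without row and column $i$, completed with independent $N(0,2)$ diagonal entries. The matrix $Y$ is a function of $H$, $R$ and the other $D-2$ coordinates of the $g_j$. Those coordinates are independent of $(X,H,R)$, and we keep them equal in the coupling.

We have $g_j\cdot\hat g_i=x_j/\sqrt D$ and

$$|g_j\cdot\hat g_0-y_j/\sqrt D|\le|\omega|(|x_j|+|y_j|)/\sqrt D.$$

Since $\mathbb E\omega^2=1/D$, the right side is at most $C\sqrt{\ln D}/D$ for all $j$ with overall probability at least $0.99-o(1)$. Also $\rho\le2\kappa/\sqrt D$ with probability $1-o(1)$. It thus suffices to couple $(H,R,x)$ with $(H,R,y)$ so that, with probability $1-o(1)$, the pairs $(H,R)$ agree and the last components are within $C\rho\sqrt{\ln D}$ in every coordinate.

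*The posterior is nearly Gaussian.* Given $H$, the density of $X$ is proportional to $\exp(-\frac12\|X\|_F^2-\frac14\|H-bXX^\top\|_F^2)$. Expanding the square shows that it is proportional to

$$\exp\Big(-\tfrac12\operatorname{tr}X^\top\big[(1+b^2p)I-bH\big]X-h(X)\Big),\qquad h(X)=\tfrac{b^2}4\|X^\top X-pI\|_F^2.$$

Since $b^2p\le\lambda$, (F1) gives $\|bH\|\le C(\lambda+\sqrt\lambda)\le1/2$ with probability $1-o(1)$. Whenever $\|bH\|\le1/2$, the matrix $\Sigma=((1+b^2p)I-bH)^{-1}$ satisfies $0\prec\Sigma\preceq2I$.

For such $H$, let $G_H$ be the law of two independent $N(0,\Sigma)$ columns. By (F2), the divergence of the posterior from $G_H$ is at most $\mathbb E[\|\nabla h\|_F^2\mid H]$, where $\nabla h=b^2X(X^\top X-pI)$. Unconditionally, $\mathbb E\|X\|_F^4$ and $\mathbb E\|X^\top X-pI\|_F^4$ are both $O(p^2)$. Cauchy-Schwarz gives

$$\mathbb E\|\nabla h\|_F^2\le Cb^4p^2\le C\lambda^2=o(1).$$

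By Pinsker's inequality, replacing the posterior by $G_H$ for these $H$ changes the joint law of $(H,X,R)$ by $o(1)$ in total variation.

*Coupling in the Gaussian model.* We use Matheron's conditioning rule (see Wilson et al., 2021). Given $H$, let $z'$ be an independent standard Gaussian vector and put

$$\Gamma=\rho\Sigma(I+\rho^2\Sigma)^{-1},\qquad R'=\rho y+z',\qquad\tilde x=y+\Gamma(R-R').$$

The vectors $x-\Gamma R$ and $y-\Gamma R'$ have the same law, and each is independent of $R$. Hence $(R,\tilde x)$ has the law of $(R,x)$. The difference $\tilde x-y$ is a centred Gaussian with covariance

$$2\rho^2\Sigma^2(I+\rho^2\Sigma)^{-1}\preceq8\rho^2I.$$

Since $p\le D^2$, we have $\|\tilde x-y\|_\infty\le C\rho\sqrt{\ln D}$ with probability $1-o(1)$. Returning to the true law on both sides costs a further $o(1)$. ∎

**Parameters** Put $D=\lfloor(d-2)/2\rfloor$, $a=6\epsilon/\beta$ and $\kappa=a^2/\sigma$, so that $\kappa^2=6^4/\nu\ge1$. Let

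$$m=\min\{n,\lfloor c_1D^2/(\kappa^2\ln D)\rfloor\}$$

for a small constant $c_1\le1$. By the first part of Theorem 1, we may assume that $\min\{n,\nu d^2/\ln d\}\ge C_1d$, where $C_1$ is as large as we wish given $c_1$. Then $\sigma>0$, $D$ is large, $D\le m\le D^2$, and $\lambda=\kappa^2m/D^2\le c_1/\ln D$.

**The instances** Take $\eta=C\sqrt{\ln D/D}$. By Bernstein's inequality, with probability $1-o(1)$ we have $|g_j\cdot g_l-\mathbf 1(j=l)|\le\eta$ for all $j,l\in[m]$. Condition on this event. Define $t_j\in[0,1]$ by $2\eta t_j^2=1+\eta-\|g_j\|^2$. With $s_j$ as in Lemma 2, set

$$v_j=\Big(\sqrt{1-a^2(1+\eta)},\;0,\;ag_j,\;a\sqrt{2\eta}\,t_js_j\Big)\quad(j\le m),\qquad v_j=e_2\quad(j>m).$$

These are unit vectors in dimension $2+2D\le d$. Under hypothesis $i\in[m]$, let $q=(0,0,\hat g_i,0)$. Then $u_j=6\epsilon\,g_j\cdot\hat g_i$ for $j\le m$, and $u_j=0$ otherwise. For large $D$, only item $i$ is $\epsilon$-optimal.

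After centring and division by $\sigma$, the observed entries among the first $m$ items are (4) plus $2\eta\kappa\,t_jt_l\,s_j\cdot s_l$. Apply Lemma 2 conditionally on the $g_j$, with $2\eta\kappa$ in place of $\kappa$. Its parameter is $4\eta^2\lambda\le Cc_1/D$, so deleting the extra term costs at most $o(1)+Cc_1^2$ in divergence. Choose $c_1$ so that the cost in total variation is at most $0.05$.

**Ideal experiments** For $i\in\{0,\dots,m\}$, let $Q_i$ be the following experiment. The $g_j$ are unconditioned, the matrix is built from (4) without the extra term, and the log-scores are $6\epsilon\,g_j\cdot\hat g_i$ for $j\le m$ and zero otherwise.

Take a PAC algorithm with worst-case expected cost $T_0$, and stop it without output after $T=\lfloor10T_0\rfloor$ plays if it has not finished. By Markov's inequality, for every $i\in[m]$,

$$Q_i(\text{output }i)\ge1-\delta-0.1-0.05-o(1)\ge0.8.$$

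Let $Q_0^i$ be $Q_0$ with the log-score of item $i$ changed to $6\epsilon\|g_i\|$. Lemma 3, Lemma 1(a) and Pinsker's inequality give

$$\mathrm{TV}(Q_i,Q_0^i)\le0.02+C\sqrt{T\epsilon^2\kappa^2\ln D/D^2}\le0.02+C\sqrt{T\epsilon^2/m},$$

where distances are between the laws of the algorithm's runs.

When $\|g_i\|\le2$, passing from $Q_0$ to $Q_0^i$ changes one log-score by at most $24\epsilon\le1$. Apply Lemma 1(b) and Pinsker's inequality conditionally on the vectors and the matrix, and then Jensen's inequality. This gives

$$\mathrm{TV}(Q_0,Q_0^i)\le o(1)+C\sqrt{\epsilon^2\,\mathbb E_{Q_0}N_i}.$$

Average over $i$, using $\sum_iN_i\le T$ and $\sum_iQ_0(\text{output }i)\le1$:

$$0.8\le1/m+0.02+o(1)+C\sqrt{T\epsilon^2/m}.$$

Hence $T_0\ge cm/\epsilon^2\ge c\,\epsilon^{-2}\min\{n,\nu d^2/\ln d\}$. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Intermediate results

Fix a level and its set $U$. Let $\Phi$ be the $N\times r$ matrix with rows $(v_j,1)$, so that $K=\Phi\Phi^\top$ on $U$. Define $\mathrm{res}_i=\|\Phi^\top(e_i-w_i)\|^2$. Call item $i$ *falsely certified* if it is certified and $\mathrm{res}_i>200\gamma$.

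**Lemma 4 (Certification)** *Suppose the three copies have noise variance $s^2$, that $N\ge r$ and $\Lambda\ge r$, and that $s^2r\Lambda\le c_0\gamma^2N$ for a small absolute constant $c_0$. Then each item is falsely certified with probability at most $e^{-\Lambda}$. With probability at least $1-9e^{-\Lambda}$, at least $N/2$ items are certified.*

**Proof** *The check.* Condition on $K_1,K_2$, suppose that $\|w_i\|^2\le25r/N$, and put $y=e_i-w_i$. The noise has zero diagonal, so $y^\top K_3y-\mathrm{res}_i$ is a centred Gaussian with variance at most

$$2s^2\|yy^\top-e_ie_i^\top\|_F^2\le2s^2(2\|w_i\|+\|w_i\|^2)^2\le Cs^2r/N\le Cc_0\gamma^2/\Lambda.$$

It exceeds $50\gamma$ in absolute value with probability at most $e^{-\Lambda}$. This proves the first claim.

*The first copy.* Let $E=K_1-K$. The hypotheses give $s^2N\le c_0\tau^2$ and $s^2\Lambda\le c_0\tau^2$. By (F1), $\|E\|\le\tau$ with probability at least $1-e^{-\Lambda}$. Fix such a $K_1$.

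Let $\Pi$ project onto the range of $A$. Weyl's inequality gives $\operatorname{rank}\Pi\le r$. We have $\|A\|\le1/(2\tau)$ and $AK=\Pi-AE$. Moreover,

$$\|\Phi^\top(I-\Pi)\|^2=\|(I-\Pi)K(I-\Pi)\|\le3\tau,\qquad\|\Phi^\top A\|^2=\|A-AEA\|\le1/\tau.$$

Therefore $\|AK\|\le3/2$ and $\|\Phi^\top(I-AK)\|\le3\sqrt\tau$. Both matrices have rank at most $r$, so their squared Frobenius norms are at most $9r/4$ and $9r\tau=9\gamma N$. By Markov's inequality over the columns, at least $3N/4$ items satisfy both

$$\|AKe_i\|^2\le18r/N\quad\text{and}\quad\|\Phi^\top(I-AK)e_i\|^2\le72\gamma.\tag{5}$$

*The second copy.* Write $w_i=AKe_i+sAz_i$, where $z_i$ is a centred Gaussian with covariance at most $I$, independent of $K_1$. With probability at least $1-e^{-\Lambda}$ we have $\|\Pi z_i\|\le\sqrt r+\sqrt{2\Lambda}$, and then $s^2\|\Pi z_i\|^2\le9s^2\Lambda\le\gamma\tau$. In that case

$$\|sAz_i\|^2\le r/(4N),\qquad\|s\Phi^\top Az_i\|^2\le\gamma.$$

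Together with (5), these give $\|w_i\|^2\le25r/N$ and $\mathrm{res}_i\le100\gamma$. So each item satisfying (5) fails to be certified with probability at most $2e^{-\Lambda}$. By Markov's inequality, more than $N/4$ of them fail with probability at most $8e^{-\Lambda}$. ∎

**Lemma 5 (Estimating inferred scores)** *Suppose $N\ge k$, $\delta'\le1/2$, and $\|w_i\|^2\le25r/N$ for all $i\in P$. Then all $f_i$, $i\in P$, can be estimated within $\epsilon/2$ with probability at least $1-\delta'$. The expected number of plays is at most $Ce^{3\beta}(\ln k)\big(k+r\epsilon^{-2}\ln(n/\delta')\big)$.*

**Proof** Draw independent uniform pairs $(j,j')\in U^2$ and process them in batches of $\lfloor k/2\rfloor$. For each batch, choose a size-$k$ set containing its items. Play that set repeatedly, assigning the plays to the times of a simulated rate-one Poisson process. The wins of the different items then form independent Poisson processes. Their rates are proportional to $e^{u_j}$ and are at least $e^{-2\beta}/k$.

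Continue until each occurrence of an item in the batch has been given its own inter-arrival time from that item's process. If the pair $(j,j')$ receives times $t,t'$, then $\ln(t'/t)$ equals $u_j-u_{j'}$ plus an independent standard logistic variable. The variables $Nw_{ij}\ln(t'/t)$ are thus i.i.d. across pairs. They have mean $f_i$ and second moment at most

$$N\|w_i\|^2(4\beta^2+\pi^2/3)\le200\beta^2r.$$

By the median-of-means bound and a union bound over $i$, $O(\beta^2r\epsilon^{-2}\ln(n/\delta'))$ pairs suffice.

A batch lasts at most $ke^{2\beta}\max_jG_j$ units of time, where $G_j$ is a sum of one standard exponential per occurrence of $j$. Since $k\le N$,

$$\mathbb Ee^{\max_jG_j/2}\le1+\sum_{j\in U}(\mathbb Ee^{G_j/2}-1)\le1+N\big((1+1/N)^k-1\big)\le1+2k.$$

By Jensen's inequality, the expected duration is at most $2ke^{2\beta}\ln(1+2k)$. By optional stopping, the expected number of plays equals the expected duration. Multiply by the number of batches and use $\beta^2\le e^\beta$. ∎

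#### A.4.2 Proof of correctness

If $n\le M$, there are no levels and (F3) applies directly. Otherwise, at level $\ell$ we have $2^{\ell-1}M<N\le2^\ell M$, so step 4 needs at most $N/2$ certified items. The set $U$ depends only on the copies from earlier levels and is therefore independent of the current copies.

Set $\Lambda_\ell=C_2\,2^{\ell/2}(r+L)$, where $C_2\ge1$ is an absolute constant large enough that

$$\sum_{\ell\ge1}(10+4^\ell)e^{-\Lambda_\ell}\le\delta/3.$$

By the choice of $M$, $s_\ell^2r\Lambda_\ell\le(16C_2/C_0)\gamma^2N$. So Lemma 4 applies when $C_0\ge16C_2/c_0$. At level $\ell$ there are three bad events:

- Step 4 fails. This has probability at most $9e^{-\Lambda_\ell}$.
- A fixed best item $i^*$ is falsely certified. This has probability at most $e^{-\Lambda_\ell}$.
- At least $\lceil2^{-\ell}M\rceil$ items are falsely certified. By Markov's inequality, this has probability at most $4^\ell e^{-\Lambda_\ell}$.

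With probability at least $1-2\delta/3$, none of these occurs at any level and all estimates in step 5 are accurate. Assume this from now on.

We have $u_j-\bar u=(v_j,1)\cdot(\beta q,-\bar u)$ and $|\bar u|\le\beta$. For any $i\in P$ that is not falsely certified,

$$|f_i-(u_i-\bar u)|\le\sqrt2\,\beta\sqrt{200\gamma}=\epsilon/2.$$

Its estimate is therefore within $\epsilon$ of $u_i-\bar u$.

If $i^*$ is removed at level $\ell$ without entering $F$, then $\lceil2^{-\ell}M\rceil$ items with estimates at least as large enter $F$. One of them is not falsely certified, so its log-score is at least $u_{i^*}-2\epsilon$. In every case, $U\cup F$ contains an item with gap at most $2\epsilon$.

With probability at least $1-\delta/3$, the final stage loses at most a further $5\epsilon/4$. The total gap is below $4\epsilon$, so the output is $\epsilon$-optimal.

#### A.4.3 Proof of the sample complexity bound

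The final pool has at least $k$ and at most $\min\{n,2M+J\}$ items, and $\min\{n,M\}\le CM_*$. By (F3), the final stage costs $O\big((M_*+J)\epsilon^{-2}\ln(k/\delta)\big)$ plays.

Levels occur only if $n>k+d$, and there are $J\le\log_2n$ of them. By Lemma 5 with $\delta'=\delta/(3J)$, their total expected cost is

$$O\big(e^{3\beta}(k+d)\epsilon^{-2}\ln^3(n/\delta)\big).$$

This also absorbs the term $J\epsilon^{-2}\ln(k/\delta)$, and the stated bound follows. ∎
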